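\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}{Assumption}

\title{Linearly Parameterized Reinforcement Learning:\\ Curvature Determines the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning with $H$ stages, in which every state offers a set of arms in $\R^r$ and the optimal action-value function is linear in the arm. No other structure is imposed on the dynamics. This problem is known to be exponentially hard in general. We show that, when the arms and parameters are well conditioned, its difficulty is determined by the modulus of convexity of the sets of arms. For strongly convex sets, an efficient policy has regret $\widetilde O(Hr\sqrt T)+\mathrm{poly}(r,H,\log T)$ over $T$ episodes, so the leading term is that of $H$ separate linear bandits. For a modulus of order $t^p$, the minimax regret is $\widetilde\Theta\big(H\,r^{2p/(3p-2)}\,T^{(2p-2)/(3p-2)}\big)$, from polynomial to exponentially large values of $T$. We obtain matching leading terms for a general modulus, and prove that learning with polynomially many episodes is possible if and only if the modulus is of power type. In every case the optimal leading term is attained by separating exploration from exploitation.
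\end{abstract}

\section{Introduction}

A linear model makes a bandit problem with infinitely many arms tractable. \citet{RT} showed that when the expected reward is linear in an $r$-dimensional arm, the regret over $T$ periods is $\widetilde O(r\sqrt T)$ for any compact set of arms. For strongly convex sets they obtained $O(r\sqrt T)$ with a very simple policy, which estimates the parameter from $r$ fixed arms and otherwise acts greedily. They suggested that strong convexity might play a similar role in other learning problems.

The closest such problem with more than one stage is reinforcement learning with a linear optimal action-value function, usually called \emph{linear $Q^*$-realizability}. At each state the decision maker faces a linearly parameterized bandit, but the value of an arm includes the value of acting optimally afterwards. That value cannot be sampled until the later stages have been learned. An error at one stage biases the regression at the preceding stage, and the regression can enlarge the bias by a factor of order $\sqrt r$. \citet{WAS} proved that this compounding cannot be avoided: exponentially many samples may be required. Positive results have therefore relied on conditions on the dynamics or on the value functions, such as Bellman completeness or a gap between the two best actions.

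We show that the conditions used by \citet{RT} for one stage already suffice for many stages. Over a strongly convex set, the loss of a greedy decision is quadratic in the estimation error. A small error then produces a much smaller bias, and the compounding stops.

We also prove a converse that has no counterpart for bandits. With one stage, curvature allows a simpler policy, but the rate $\sqrt T$ is available without it. With many stages, curvature determines the exponent of $T$. As the sets become flatter, the exponent rises from $1/2$ towards $2/3$, and the initial cost of learning grows until it is no longer polynomial.

\subsection{The Model}

An episode has $H$ stages. At stage $h$ the decision maker observes a state $S_h$ and a compact set of arms $\U(S_h)\subset\R^r$, where $r\ge2$, and plays an arm $U_h\in\U(S_h)$. This produces a reward $X_h$ and a state $S_{h+1}$, whose joint law is an unknown function of $(h,S_h,U_h)$. The state $S_1$ is drawn from a fixed law in each episode. The state space is arbitrary, and all selections of arms are taken to be measurable. We assume that there are unknown vectors $z_1,\dots,z_H\in\R^r$ such that, for all $h$, $s$, and $u\in\U(s)$,
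\begin{equation}\label{eq:model}
u'z_h=\E\big[X_h+V_{h+1}(S_{h+1})\mid S_h=s,\ U_h=u\big],
\qquad V_h(s)=\max_{v\in\U(s)}v'z_h ,
\end{equation}
with $V_{H+1}=0$. This is Bellman's equation with $Q_h^*(s,u)=u'z_h$. For $H=1$ and a single state it is the linearly parameterized bandit. Primes denote transposes, $\norm{\cdot}$ is the Euclidean norm, and $\Id$ is the identity matrix.

The \emph{gap} of an arm is $\Delta_h(s,u)=V_h(s)-u'z_h$. The regret of a policy $\psi$ over $T$ episodes, $\Regret(T,\psi)$, is the expected sum of the gaps of the $TH$ arms that it plays. By \eqref{eq:model}, this equals the optimal expected total reward minus that of $\psi$. Policies may be randomized and may depend on $T$. They have no access to a simulator.

Let $W_h=X_h+V_{h+1}(S_{h+1})-U_h'z_h$. We fix constants $\sigma_0\ge1$ and $0<\lambda_0\le1/4$.

\begin{assumption}\label{as:basic}
For every stage $h$ and state $s$:
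\begin{enumerate}
\item[(a)] $\E[e^{xW_h}\mid S_h=s,U_h=u]\le e^{x^2\sigma_0^2/2}$ for all $x\in\R$ and $u\in\U(s)$.
\item[(b)] The set $\U(s)$ lies in the unit ball, and contains arms $b_1(s),\dots,b_r(s)$ with $\sum_kb_k(s)b_k(s)'\ge\lambda_0\Id$.
\item[(c)] $1\le\norm{z_h}\le2$.
\end{enumerate}
\end{assumption}

Parts (a) and (b) are Assumption~1 of \citet{RT}, imposed at each state. Part (c) corresponds to the factor $\norm z+1/\norm z$ in their Theorem~3.1. Smaller parameters are discussed after Theorem~\ref{thm:upper}. Since $|V_h|\le2$, part (a) holds for some $\sigma_0$ whenever the rewards are uniformly sub-Gaussian about their means.

A \emph{modulus} is a continuous function $\delta:[0,2]\to\R_+$ such that $\delta(t)/t^2$ is positive and nondecreasing on $(0,2]$. We normalize by requiring $\delta(2)\le10^{-4}$. A set is \emph{$\delta$-convex} if, for any $u$ and $v$ in its convex hull, the hull contains the ball of radius $\delta(\norm{u-v})$ centered at $(u+v)/2$. The main examples are
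\[
\delta_p(t)=10^{-4}(t/2)^p,\qquad p\ge2 .
\]
A strongly convex set, meaning an intersection of balls of some radius $J$, is $\delta$-convex whenever $\delta(t)\le t^2/(8J)$. It therefore corresponds to $p=2$, up to a constant factor.

Let $\M(r,H,\delta)$ be the class of problems that satisfy \eqref{eq:model} and Assumption~\ref{as:basic}, and whose sets of arms are all $\delta$-convex. Let $\Regret^*(T)$ be the minimax regret over this class. To describe it, define
\begin{equation}\label{eq:rate}
\eps(t)=\frac{\delta(t)}t,\qquad
t_T=\max\Big\{t\in(0,1]:\ T\delta(t)\le\frac{r^2}{\eps(t)^2}\Big\},\qquad
\Phi(T)=T\delta(t_T).
\end{equation}
The function $\eps$ is increasing. An estimate with error $\eps(t)$ locates the best arm to within distance $t$ and loses at most $\delta(t)$ per play. Obtaining such an estimate from the arms $b_k$ takes about $r^2/\eps(t)^2$ samples. The scale $t_T$ balances these two costs.

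\subsection{Potential Applications}

In approximate dynamic programming, one chooses features $\phi(s,a)$ and represents the value of action $a$ by $\phi(s,a)'z_h$. The set of arms is then the image of the action set under $\phi(s,\cdot)$. It is an ellipsoid, for example, when the features are an invertible affine function of a control that is subject to an energy constraint. The dependence on the state may be arbitrary. Curvature and Assumption~\ref{as:basic}(b) are properties of the features, so they can be checked without knowing the dynamics. Section~\ref{sec:general} treats controls of low dimension.

\subsection{Related Literature}

For one stage, regret $O(r\sqrt T)$ is now known to be attainable on every fixed compact set of arms \citep{Gop}; see also arXiv:2612.23457. \citet{ZHC} give a minimax optimal explore-then-commit policy for ellipsoids. Curvature is also known to improve rates in online linear optimization \citep{HLGS} and in linear partial monitoring \citep{KLK}.

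With several stages, $\sqrt T$ regret is attainable when the transition law is linear in the features \citep{JYWJ}, and more generally when the Bellman operator preserves linear functions \citep{ZLKB}. For recent progress on computation under the latter condition, see arXiv:2612.08768. Linearity of both $Q^*$ and $V^*$ gives polynomial sample complexity \citep{Bilinear}, although the problem is then computationally hard \citep{KLLM}.

Linearity of $Q^*$ alone suffices when both transitions and rewards are deterministic \citep{WV}. It also suffices when the suboptimal actions have gaps bounded away from zero and one has, in addition, a simulator \citep{DKWY}, the ability to revisit states \citep{Li}, or a low variance or hypercontractivity condition \citep{DLWZ,WWK}. A gap alone does not suffice \citep{WWK}. The boundary of a curved convex body has arms with arbitrarily small gaps, so these positive results do not cover it.

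The fact that a greedy policy can be much more accurate than the estimate behind it has a long history. It underlies the interpretation of policy iteration as Newton's method \citep{PB} and the action-gap analysis of \citet{Far}. \citet{DW} derive fast rates from curvature in continuous action spaces, under stability conditions on the Bellman operator and the occupation measures. \citet{FMR} obtain polynomial guarantees from realizability of a regularized optimal value function, under coverage and with resets. We use no stability condition, regularization, or resets.

Our lower bounds borrow from \citet{WAS} and \citet{WWK} the idea of hiding one of exponentially many nearly orthogonal vectors behind a signal that shrinks from stage to stage. In those constructions the features, or the probability of reaching an informative state, vanish geometrically. Here every state must have well-conditioned arms and a prescribed curvature, and we need the exact polynomial rate.

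\subsection{Contributions and Organization}

Section~\ref{sec:lower} proves a lower bound of order $H\Phi(T)/\log T$ for every policy. Section~\ref{sec:upper} gives a policy with regret of order $H\Phi(T)\log^2(2H)$, plus an initial cost that depends on $T$ only through a logarithm. That cost is governed by the value of the modulus near $t=1/(H\sqrt r)$, and we prove a lower bound at the same scale. Table~\ref{tab} summarizes the consequences. To our knowledge, these are the first bounds that characterize learning with a linear $Q^*$ through the geometry of the arms.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Sets of arms & Bandit (known) & $H$ stages: leading term & Initial cost\\
\hline
Strongly convex & $O(r\sqrt T)$ & $\widetilde\Theta(Hr\sqrt T)$ & polynomial\\
Modulus $\delta_p$ & $O(r\sqrt T)$ & $\widetilde\Theta\big(Hr^{\frac{2p}{3p-2}}T^{\frac{2p-2}{3p-2}}\big)$ & $(H^2r)^{p+O(1)}$\\
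Any compact set & $O(r\sqrt T)$ & $\Omega(T)$ & exponential\\
\hline
\end{tabular}
\caption{Minimax regret under Assumption~\ref{as:basic}. The lower bounds hold while $\log(TH)$ is at most a constant multiple of $\min\{r,H\}$. The $O(1)$ in the exponent does not depend on $p$. Tildes hide logarithmic factors.}
\label{tab}
\end{table}

The conditioning requirements in Assumption~\ref{as:basic} are substantial, but they cannot simply be dropped. We show that without $\lambda_0$, or without a lower bound on $\norm{z_h}$, the problem is exponentially hard even for strongly convex sets. Section~\ref{sec:general} gives weaker conditions under which the same dependence on $r$ and $T$ is attainable.

\section{Lower Bounds}\label{sec:lower}

\begin{thm}[Lower Bounds]\label{thm:lower}
There are absolute constants $a_1,a_2>0$ such that the following holds for every modulus $\delta$, whenever $T\ge2$ and $\log(TH)\le a_1\min\{r,H\}$.
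\begin{enumerate}
\item[(a)] $\Regret^*(T)\ge a_1H\,\Phi(T)/\log T$.
\item[(b)] For every $t$ with $a_2\log^{3/2}(TH)/(H\sqrt r)\le t\le1$,
\[
\Regret^*(T)\ge a_1t^2\min\big\{T,\ r/\eps(t)^2\big\}.
\]
\item[(c)] Let $\delta=\delta_2$ and $\zeta\in(0,1]$. If the condition $\norm{z_h}\ge1$ is relaxed to $\norm{z_h}\ge\zeta$, or if $\lambda_0\le\zeta^2/4$, then the minimax regret is at least $a_1\min\{T,r^2/\zeta^2\}$.
\end{enumerate}
These bounds hold even if the transitions are deterministic and known, and the noise is standard normal.
\end{thm}

Taking $t=1$ in part (b) and letting $\delta$ tend to zero gives the last row of Table~\ref{tab}.

The sets in the proof are shaped like cones whose tips have been cut off, leaving a small and almost flat face. The best arm lies on this face. In a bandit, the arms on the face would be cheap and informative. We choose the transitions so that differences between their values are passed on to the next state and do not appear in the rewards. The policy must then obtain its information from expensive arms.

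Let $d=r-1$, and let $\Gamma$ be the normal law $N(0,\Id/d)$ on $\R^d$. By taking $a_1$ small, we may assume that $d$ and $H$ exceed any given absolute constant. The first lemma provides a finite set of parameters that are well separated and yet resemble a draw from $\Gamma$.

\begin{lem}[A Codebook That Looks Normal]\label{lem:code}
There is an absolute constant $\gamma_0\in(0,1/104]$ such that, for all large $d$, there are $M\ge e^{\gamma_0^2d/2}$ vectors $w_1,\dots,w_M\in\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] $0.9\le\norm{w_i}^2\le1.1$ and $|w_i'w_j|\le0.1$ for all $i\ne j$.
\item[(ii)] For every polynomial $q$ of degree at most two, the fraction of indices $i$ with $q(w_i)>0$ is within $e^{-\gamma_0^2d/2}$ of $\Gamma(q>0)$.
\end{enumerate}
\end{lem}

\begin{proof}
Draw $M=\lceil e^{2\gamma_0^2d}\rceil$ independent vectors from $\Gamma$. By Bernstein's inequality and a union bound, (i) fails with probability at most $2M^2e^{-cd}$ for an absolute $c>0$. This tends to zero if $\gamma_0$ is small. For a class of sets of VC dimension $v$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/M}$ \citep[Theorem~8.3.23]{Ver}. The sets $\{q>0\}$ have $v\le(d+1)^2$. By Markov's inequality, the probability that (ii) fails also tends to zero.
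\end{proof}

We write an arm as $u=(-y,x)$, with $y\in\R$ and $x\in\R^d$. The next lemma says that the optimal value of a curved set can be prescribed separately for each of the $M$ parameters. It is proved in Appendix~\ref{app:sets}.

\begin{lem}[Curved Sets with Prescribed Values]\label{lem:sets}
Suppose that
\begin{equation}\label{eq:admissible}
0<t\le\tfrac1{26},\qquad 64\,\eps(26t)\le\eta\le\tfrac1{500},
\qquad\text{and let}\quad \mu=\min\big\{\tfrac{\eta}{50t},\tfrac1{500}\big\}.
\end{equation}
For any $\xi\in\R^d$ with $\norm\xi\le1-3t$ and any $\beta\in[1,2]^M$, there is a compact convex set $\K=\K(\xi,\beta;\eta,t)$ with the following properties. Here $z^i=(1,\eta w_i)$, and $\Delta^i$ is the gap under $z^i$.
\begin{enumerate}
\item[(i)] $\K$ is $\delta$-convex and satisfies Assumption~\ref{as:basic}(b) with $\lambda_0=1/4$.
\item[(ii)] $\max_{u\in\K}u'z^i=\eta\,w_i'\xi+\eta t\beta_i$ for every $i$.
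\item[(iii)] Each $u\in\K$ has $\Delta^i(u)\ge\mu t^2/9$ for all but at most one $i$.
\item[(iv)] If $u=(-y,x)\in\K$ and $\norm{x-\xi}\ge12t$, then $\Delta^i(u)\ge\norm{x-\xi}/100$ for every $i$.
\end{enumerate}
\end{lem}

We now assemble these sets into a \emph{chain} of $L$ stages. A chain is specified by pairs $(\eta_h,t_h)$ satisfying \eqref{eq:admissible}, scales $\zeta_h\in(0,1]$ with $\zeta_1=1$, radii $\rho_h>0$, and a number $\alpha$ with $0\le\alpha\le1-3\max_ht_h$. Let $\kappa_h=\zeta_h\eta_h$, and let $\mu_1$ be the value of $\mu$ for $(\eta_1,t_1)$. The only unknown is an index $i\in\{1,\dots,M\}$, and the parameters are
\[
z_h=\zeta_h\,(1,\eta_hw_i).
\]
A state at stage $h$ is a pair $(\xi,\beta)$, and it offers the set $\K(\xi,\beta;\eta_h,t_h)$. The \emph{neutral} state has $\xi=0$ and $\beta_j=3/2$ for all $j$. Each episode starts there.

An arm $(-y,x)$ at stage $h$ is \emph{hidden} if $h<L$ and $\norm x\le\rho_h$. Otherwise it is \emph{exposed}. Before the last stage, an exposed arm leads to the neutral state. A hidden arm leads to the state
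\[
\xi=\alpha x,\qquad
\beta_j=\frac32+\mathrm{clip}\Big(\frac{(\kappa_h-\alpha\kappa_{h+1})\,w_j'x}{\kappa_{h+1}t_{h+1}}\Big),\quad j=1,\dots,M,
\]
where $\mathrm{clip}$ is the projection onto $[-1/2,1/2]$. Neither the sets nor the transitions depend on $i$. The reward is $u'z_h-V_{h+1}(S_{h+1})$ plus independent standard normal noise, so \eqref{eq:model} and Assumption~\ref{as:basic}(a) hold.

By Lemma~\ref{lem:sets}(ii), the mean reward of an exposed arm is
\begin{equation}\label{eq:exposed}
m_h(u)+\kappa_hw_i'x,\qquad\text{where}\quad m_h(u)=-\zeta_hy-\tfrac32\kappa_{h+1}t_{h+1},
\end{equation}
and the last term of $m_h$ is omitted for $h=L$. Suppose that, for some $\gamma>0$,
\begin{equation}\label{eq:hide}
\gamma\rho_h\,|\kappa_h-\alpha\kappa_{h+1}|\le\tfrac12\kappa_{h+1}t_{h+1},\qquad h<L .
\end{equation}
If a hidden arm has $|w_i'x|\le\gamma\rho_h$, then the clipping is inactive for $j=i$. By Lemma~\ref{lem:sets}(ii) again, the mean reward of that arm is exactly $m_h(u)$, which does not depend on $i$.

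Define the \emph{exposure} of a play to be $\kappa_h^2\norm x^2$ if the arm is exposed, and zero if it is hidden. The next lemma shows that a policy cannot find a good first arm before it has accumulated substantial exposure. The proof replaces the codebook by the normal prior, in the manner of a soft covering argument \citep{Wyn}.

\begin{lem}[Little Exposure Implies Large Gaps]\label{lem:exposure}
Suppose that \eqref{eq:hide} holds with $\gamma\le\gamma_0$, and that $k:=\gamma^2d/8\ge\max\{10,\log(TL)\}$. Let $B=\gamma^2d^2/40$. Fix a policy, draw $i$ uniformly, and let $\tau$ be the first play at which the total exposure exceeds $B$, with $\tau=\infty$ if there is none in $T$ episodes. With probability at least $3/4$, every first-stage arm played before $\tau$ has gap at least $\mu_1t_1^2/9$.
\end{lem}

\begin{proof}
Say that a play \emph{names} the index $j$ in either of two cases: the arm is hidden and $|w_j'x|>\gamma\rho_h$, or it is a first-stage arm whose gap under $j$ is less than $\mu_1t_1^2/9$. When $\norm x\le\rho_h$, we have $\Gamma(|w'x|>\gamma\rho_h)\le2e^{-4k}$. By Lemmas~\ref{lem:code}(ii) and \ref{lem:sets}(iii), one play names a fraction of the indices that is at most $2e^{-4k}+e^{-4k}+1/M\le4e^{-4k}$. There are at most $TL\le e^k$ plays. Hence the set $\mathcal N$ of indices named before $\tau$ always satisfies $|\mathcal N|/M\le4e^{-3k}$.

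For $w\in\R^d$, consider an ideal experiment in which every hidden arm has mean reward $m_h(u)$, and every exposed arm has mean reward \eqref{eq:exposed} with $w$ in place of $w_i$. Stop it when the arm of play $\tau$ has been chosen, before its reward is seen. Run the ideal experiment for $w_i$ and the chain for $i$ with the same noise and randomization. If $i\notin\mathcal N$ in the ideal experiment, the two histories agree until it stops. It therefore suffices to show that $\Pr\{i\notin\mathcal N\}\ge3/4$ in the ideal experiment.

Let $P_w$ be the law of the ideal history, let $P_\Gamma=\int P_w\,d\Gamma(w)$, and let $f(w)=dP_w/dP_\Gamma$. The informative observations have the form $v'w$ plus standard normal noise, with $\sum\norm v^2\le B$. For each history, $\log f$ is thus a polynomial in $w$ of degree at most two. Under the prior $\Gamma$, every posterior is normal with covariance at most $\Id/d$. By the chain rule for mutual information,
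\[
\E_{P_\Gamma}\int f\log f\,d\Gamma\ \le\ \E_{P_\Gamma}\sum\frac{\norm v^2}{2d}\ \le\ \frac B{2d}=\frac k{10}.
\]
Since $f\log f\ge-1$, it follows that
\[
\E_{P_\Gamma}\int_{\{f>e^k\}}f\,d\Gamma\le\frac{k/10+1}k\le\frac15,
\qquad\text{and so}\qquad
\E_{P_\Gamma}\int\min\{f,e^k\}\,d\Gamma\ge\frac45 .
\]
Apply Lemma~\ref{lem:code}(ii) to the sets $\{f>s\}$ and integrate over $s\in(0,e^k)$. For every history, this gives
\[
\frac1M\sum_j\min\{f(w_j),e^k\}\ge\int\min\{f,e^k\}\,d\Gamma-e^{-3k}.
\]
Removing the indices in $\mathcal N$ reduces the left side by at most $4e^{-2k}$. Therefore
\[
\Pr\{i\notin\mathcal N\}=\E_{P_\Gamma}\Big[\frac1M\sum_{j\notin\mathcal N}f(w_j)\Big]\ge\frac45-e^{-3k}-4e^{-2k}\ge\frac34 .\qedhere
\]
\end{proof}

The three parts of the theorem come from shrinking $t_h$, $\eta_h$, and $\zeta_h$, respectively, along the chain.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
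It suffices to bound the regret averaged over the unknown indices. We write $c$ for positive absolute constants.

(a) Take $L=1+\lceil\log_4T\rceil$ and
\[
\zeta_h=1,\quad\eta_h=\eta:=64\,\eps(t_T),\quad t_h=2^{1-h}t_T/26,\quad\rho_h=12t_h,\quad\alpha=0,\quad\gamma=\gamma_0 .
\]
Every modulus satisfies $\delta(t)\le t^2/40000$. Together with the monotonicity of $\eps$, this gives \eqref{eq:admissible} and $\mu_1=\eta/(50t_1)$. Condition \eqref{eq:hide} reduces to $\gamma\le1/48$, and the condition on $k$ holds if $a_1$ is small.

Consider the event in Lemma~\ref{lem:exposure}. If $\tau=\infty$, the gaps add up to at least $T\eta t_1/450\ge\Phi(T)/200$. Suppose instead that $\tau<\infty$. Exposed arms with $\norm x\le12t_h$ occur only at stage $L$, and their total exposure is at most $T4^{1-L}\le1\le B/2$. The other exposed arms therefore have $\sum\eta^2\norm x^2\ge B/2$. Since $\xi=0$ at every state, Lemma~\ref{lem:sets}(iv) shows that each of them has gap at least $\norm x^2/100$. Their gaps add up to at least
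\[
\frac B{200\eta^2}\ge\frac{c\,r^2}{\eps(t_T)^2}\ge c\,\Phi(T).
\]
Thus one chain has average regret at least $c\,\Phi(T)$.

Now place $\lfloor H/L\rfloor$ such chains in series, with independent uniform indices. Any remaining stages repeat the neutral first-stage state with a known index. The value of a neutral state does not depend on any index, so joining the chains only changes $m_L$ by a known constant. Conditional on the indices of the other chains, their rewards can be simulated as part of the randomization of the policy. The bound for one chain therefore applies to each of them, and we add the bounds.

(b) Take $L=H$, $\zeta_h=\rho_h=1$, $t_h=t/26$, and $\alpha=1-3t_1$. Let $\eta_h$ decrease geometrically from $\eta_1=t/520$ to
\[
\eta_H=\max\{64\,\eps(t),\ \eta_1/\sqrt T\}\le\eta_1 .
\]
Then \eqref{eq:admissible} holds and $\mu_1=1/1000$. The common ratio is $1-\theta$, where $\theta\le(\log T)/(2H-2)\le(\log T)/H\le1/2$. Take $\gamma^2=80\log(TH)/d$, so that $k=10\log(TH)$, and $\gamma\le\gamma_0$ for small $a_1$. If $a_2$ is large, then $\gamma\theta\le t_1/8$. Hence
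\[
\gamma\,|\kappa_h-\alpha\kappa_{h+1}|\le\gamma(\theta+3t_1)\kappa_h\le t_1\kappa_h/4\le\kappa_{h+1}t_{h+1}/2,
\]
which is \eqref{eq:hide}. Only last-stage arms are exposed, so the exposure of an episode is at most $\eta_H^2$. At least $\min\{T,B/\eta_H^2\}$ first-stage arms are therefore played before $\tau$. Since $B\ge r$, this number is at least $c\min\{T,r/\eps(t)^2\}$. By Lemma~\ref{lem:exposure}, with probability at least $3/4$ they all have gap at least $ct^2$.

(c) Take $L=H$, $t_h=1/26$, $\eta_h=1/520$, $\rho_h=1$, $\alpha=0$, $\gamma=\gamma_0$, and $\zeta_h=\max\{\zeta,2^{1-h}\}$. Then \eqref{eq:admissible} holds, and \eqref{eq:hide} follows from $\gamma_0\le1/104$. The exposure of an episode is at most $\zeta_H^2\le\max\{\zeta^2,1/T\}$. As in (b), the regret is at least $c\min\{T,r^2/\zeta^2\}$. This problem has $\zeta\le\norm{z_h}\le2$.

For the second claim, move the factor $\zeta_h$ from $z_h$ to the sets of arms at stage $h$. This changes no reward. The scaled sets are still $\delta_2$-convex, and they satisfy Assumption~\ref{as:basic}(b) with $\lambda_0=\zeta^2/4$.
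\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

Our policy, \textsc{Probe, Refine, Exploit (PRE)}, has three phases. The first obtains estimates that are accurate enough to stop errors from compounding. It is a backward regression on observed returns, as in \citet{PSDP} and \citet{DKWY}. The second phase improves these estimates, and the third is greedy.

An arm is \emph{greedy} for $\hat z_h$ if it maximizes $u'\hat z_h$ over $\U(s)$. To \emph{probe} at a state $s$ is to draw $k$ uniformly from $\{1,\dots,r\}$, play $U=b_k(s)$, and record the vector $\iota=r\big(\sum_jb_j(s)b_j(s)'\big)^{-1}b_k(s)$. Given the state,
\begin{equation}\label{eq:probe}
\E[UU']\ge\frac{\lambda_0}r\Id,\qquad \E[\iota U']=\Id,\qquad\E[\iota\iota']\le\frac r{\lambda_0}\Id .
\end{equation}
Let $Y_h=X_h+\dots+X_H$ be the return from stage $h$. If we probe at stage $h$ and act optimally afterwards, then $\iota Y_h$ is an unbiased estimate of $z_h$. However, the variance of $Y_h$ can be of order $H$. The second phase removes this factor by sharing information between stages.

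For that purpose, we divide the stages into blocks. Number them backwards, so that $\{h,\dots,H\}$ becomes $\{1,\dots,m\}$ with $m=H+1-h$. The binary expansion of $m$ partitions this set into at most
\[
\nu=1+\lfloor\log_2H\rfloor
\]
\emph{blocks} of the form $(2jl,(2j+1)l]$, where $l$ is a power of two. We say that stage $h$ \emph{uses} these blocks. Such a block is used only when $(2j+1)l\le m<(2j+2)l$, and distinct blocks of equal length are disjoint. Hence
\begin{equation}\label{eq:blocks}
\text{a block $I$ is used by at most $|I|$ stages,}\qquad\text{and}\qquad\sum_I|I|\le H\nu .
\end{equation}
For a block $I=\{i,\dots,j-1\}$ in the original numbering, let $R_I=X_i+\dots+X_{j-1}$ and $F_I=(U_i,U_j)\in\R^{2r}$, with $U_{H+1}=0$.

For $v=(v_1,\dots,v_H)$, write $\norm v_H^2=H^{-1}\sum_h\norm{v_h}^2$. Finally, let
\[
t_*=\frac{a_3}{H\sqrt r\,\nu},\qquad
n(t)=\Big\lceil\frac{a_4Hr^2\log(2rHT)}{\eps(t)^2}\Big\rceil,\qquad
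K=\Big\lceil\log_2\frac{\nu^2r^2}{\eps(t_T)^2}\Big\rceil ,
\]
where $a_3\le1/2$ is sufficiently small and $a_4$ is sufficiently large, depending only on $\sigma_0$ and $\lambda_0$.

\bigskip
\noindent\underline{\textsc{Probe, Refine, Exploit (PRE)}}

\begin{enumerate}
\item \textbf{Initialization.} For $h=H,\dots,1$, run $n(t_*)$ episodes that probe at stages $1,\dots,h$ and are greedy for $\tilde z_j$ at each stage $j>h$. Let $\tilde z_h$ be an ordinary least squares coefficient of $Y_h$ on $U_h$ in these episodes. At the end, set $\hat z=\tilde z$.

\item \textbf{Refinement.} For cycles $q=1,\dots,K$, let $n=2^q$ and do the following.
\begin{enumerate}
\item[(i)] For each $h$, run two samples of $n$ episodes that probe at stage $h$ and are greedy for $\hat z$ at all other stages.
\item[(ii)] For each block $I$ and each $h$ that uses it, average $\iota R_I$ over the first sample for $h$, and $\iota F_I'$ over the second. Stack these averages over $h$ to form a vector $\hat m_I$ and a matrix $\hat\Psi_I$ with $2r$ columns.
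\item[(iii)] Let $P_I$ be the orthogonal projection onto the column space of $\hat\Psi_I$. Let $z_h^+$ be the sum, over the blocks $I$ used by $h$, of the part of $P_I\hat m_I$ that belongs to $h$.
\item[(iv)] Replace $\hat z$ by the projection of $z^+$ onto the ball $\{v:\norm{v-\tilde z}_H\le\eps(t_*)/2\}$.
\end{enumerate}

\item \textbf{Exploitation.} Play greedily for $\hat z$ in all remaining episodes.
\end{enumerate}

The policy stops after $T$ episodes, whichever phase it is in. It needs only the arms $b_k(s)$, at most one linear maximization per play, and linear algebra. Steps (ii) and (iii) are a form of instrumental variables estimation, as used for value functions by \citet{BB}, with the sample splitting of \citet{AK}.

\begin{thm}[Regret Under the PRE Policy]\label{thm:upper}
There is a constant $a_5$, depending only on $\sigma_0$ and $\lambda_0$, such that for every modulus $\delta$, every problem in $\M(r,H,\delta)$, and every $T\ge1$,
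\[
\Regret(T,\mathrm{PRE})\le a_5\,H\nu^2\,\Phi(T)+a_5\,\frac{H^3r^2\log(2rHT)}{\eps(t_*)^2}.
\]
\end{thm}

\noindent\textbf{Smaller parameters.} Curvature and the bound $\norm{z_h}\ge1$ enter the proof only through inequality \eqref{eq:growth} below. If we only know that $\norm{z_h}\ge\zeta$ for some $\zeta<1$, the theorem holds with $\zeta\delta$ in place of $\delta$. For $\delta=\delta_p$ the resulting dependence on $1/\zeta$ is polynomial. Theorem~\ref{thm:lower}(c) shows that some polynomial dependence is necessary.

\begin{corollary}[Matching Bounds]\label{cor:power}
Fix $p\ge2$ and let $\delta=\delta_p$. If $T\ge(H^2r)^{2p+2}$ and $\log(TH)\le a_1\min\{r,H\}$, then
\[
\Regret^*(T)=\widetilde\Theta\Big(H\,r^{\frac{2p}{3p-2}}\,T^{\frac{2p-2}{3p-2}}\Big).
\]
In particular, a bound of the form $\mathrm{poly}(r,H,\log T)\sqrt T$ holds for all $r$, $H$, and $T$ if and only if $p=2$.
\end{corollary}

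\begin{proof}
For $T\ge r^2$, the scale $t_T$ is of order $(r^2/T)^{1/(3p-2)}$, so $H\Phi(T)$ has the displayed order. The second term in Theorem~\ref{thm:upper} is $\widetilde O((H^2r)^{p+1})$, which is $\widetilde O(\sqrt T)$ in the stated range. Theorem~\ref{thm:lower}(a) gives the lower bound. For the last claim, use Theorem~\ref{thm:upper} when $p=2$. When $p>2$, take $r$ and $H$ to be large multiples of $\log T$, and note that $(2p-2)/(3p-2)>1/2$.
\end{proof}

The initial cost is also of nearly the right size. For $\delta=\delta_p$, Theorem~\ref{thm:lower}(b) with the smallest allowed $t$ gives regret $\widetilde\Omega\big(\min\{T/(H^2r),\,(H^2r)^{p-2}\}\big)$, while the initial cost of PRE is $\widetilde O((H^2r)^{p+1})$. The same comparison identifies the moduli for which learning is polynomial.

\begin{corollary}[Polynomial Learnability]\label{cor:poly}
For a fixed modulus $\delta$, the following are equivalent.
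\begin{enumerate}
\item[(i)] There are constants $A$, $k$, and $\theta<1$ such that $\Regret^*(T)\le A(rH)^kT^\theta$ for all $r$, $H$, and $T$.
\item[(ii)] There are constants $c>0$ and $p<\infty$ such that $\delta(t)\ge ct^p$ on $[0,2]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (ii), Theorem~\ref{thm:upper} applied to the modulus $ct^p$ gives (i) with $\theta=2/3$. Conversely, assume (i), and fix a positive integer $m$ with $m(1-\theta)>2k+2$. For large $n$, apply Theorem~\ref{thm:lower}(b) with $r=H=n$, $T=n^m$, and $t=1/n$. This gives
\[
a_1n^{-2}\min\big\{n^m,\ n^{-1}\delta(1/n)^{-2}\big\}\le An^{2k+m\theta}.
\]
For large $n$, the minimum cannot be $n^m$. Thus $1/\delta(1/n)$ is bounded by a polynomial in $n$, and (ii) follows because $\delta$ is increasing.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

In this proof, $C$ denotes constants that depend only on $\sigma_0$ and $\lambda_0$. Let $u^*$ be a best arm at stage $h$ and state $s$, and let $u\in\U(s)$. The convex hull of $\U(s)$ contains the point at distance $\delta(\norm{u-u^*})$ from $(u+u^*)/2$ in the direction of $z_h$. Its value is at most $V_h(s)$, so $\Delta_h(s,u)\ge2\norm{z_h}\delta(\norm{u-u^*})$. In particular,
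\begin{equation}\label{eq:growth}
\Delta_h(s,u)\ge\delta(\norm{u-u^*}).
\end{equation}
Write $\Delta_h=\Delta_h(S_h,U_h)\in[0,4]$, with $z_{H+1}=0$ and $\Delta_{H+1}=0$. Summing the definition of $W_h$ gives, for $i<j$,
\begin{equation}\label{eq:telescope}
\sum_{l=i}^{j-1}X_l=U_i'z_i-U_j'z_j-\sum_{l=i+1}^{j}\Delta_l+\sum_{l=i}^{j-1}W_l .
\end{equation}
The bias of an observed return is therefore the sum of the later gaps. Errors in the later estimates affect it only through these gaps.

Let $\Lambda(\hat z)$ be the sum over $h$ of the supremum, over all states, of the gap of an arm that is greedy for $\hat z_h$. The first lemma extends Lemma~3.6 of \citet{RT} to a general modulus.

\begin{lem}[Loss of a Greedy Decision]\label{lem:greedy}
Let $t\in(0,1]$. An arm that is greedy for $\hat z_h$ has gap at most $t\,x_h\max\{1,x_h/\eps(t)\}$, where $x_h=\norm{\hat z_h-z_h}$. Consequently, with $x=\norm{\hat z-z}_H$,
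\[
\Lambda(\hat z)\le Ht\big(x+x^2/\eps(t)\big).
\]
\end{lem}

\begin{proof}
Let $u$ be greedy and let $D=\norm{u-u^*}$. Since $(u-u^*)'\hat z_h\ge0$,
\[
\delta(D)\le\Delta_h(s,u)\le(u-u^*)'(\hat z_h-z_h)\le Dx_h .
\]
If $D>t$, then $\delta(D)\ge\delta(t)D^2/t^2$, and so $D\le tx_h/\eps(t)$. In all cases $D\le t\max\{1,x_h/\eps(t)\}$, which proves the first claim. The second follows by summing and applying the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}[Errors Do Not Compound]\label{lem:init}
Let $t\le t_*$, and run the initialization with $n=n(t)$ episodes per stage. With probability at least $1-1/T$, we have $\norm{\tilde z_h-z_h}\le\eps(t)/2$ for all $h$.
\end{lem}

\begin{proof}
We use backward induction. Condition on the estimates for stages $j>h$, and assume that they satisfy the bound. By \eqref{eq:telescope}, each of the $n$ independent episodes for stage $h$ has $Y_h=U_h'z_h-D+N$, where $D=\sum_{j>h}\Delta_j$ and $N=\sum_{j\ge h}W_j$. Lemma~\ref{lem:greedy} gives $0\le D\le Ht\eps(t)/2$. Given $U_h$, the variable $N$ is centered and sub-Gaussian with variance parameter $H\sigma_0^2$.

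Let $G=\sum U_hU_h'$, where sums are over the $n$ episodes. By \eqref{eq:probe} and the matrix Chernoff bound \citep[Theorem~1.1]{Tro}, we have $G\ge(n\lambda_0/2r)\Id$ except with probability $r\exp(-n\lambda_0/8r)$. On this event,
\[
\tilde z_h-z_h=G^{-1}\sum U_hN-G^{-1}\sum U_hD .
\]
The second term has norm at most
\[
\lambda_{\min}(G)^{-1/2}\Big(\sum D^2\Big)^{1/2}\le\sqrt{2r/\lambda_0}\;Ht\eps(t)/2\le\eps(t)/4,
\]
provided that $a_3\le\sqrt{\lambda_0/8}$. Given the $n$ arms $U_h$, each coordinate of the first term is sub-Gaussian with variance parameter at most $2H\sigma_0^2r/(n\lambda_0)$. By a union bound over coordinates, that term has norm at most $Cr\sqrt{H\log(2rHT)/n}$, except with probability $1/(2HT)$. If $a_4$ is large, this norm is at most $\eps(t)/4$, and the probability in the Chernoff bound is at most $1/(2HT)$. We conclude by adding the failure probabilities over the stages.
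\end{proof}

The next lemma shows that, up to logarithms, one refinement cycle has the variance of a one-stage problem. The reward of a long block is noisy, but many stages use that block, and their means lie close to a common subspace of dimension $2r$.

\begin{lem}[Error After One Cycle]\label{lem:cycle}
There is a constant $C_1\ge1$, depending only on $\sigma_0$ and $\lambda_0$, with the following property. If a cycle with sample size $n$ starts from $\hat z$ with $\Lambda:=\Lambda(\hat z)\le1$, then, conditional on the past,
\[
\E\norm{z^+-z}_H^2\le C_1\nu^2\Big(\frac{r^2}n+r\Lambda^2\Big).
\]
\end{lem}

\begin{proof}
By \eqref{eq:probe} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:iota}
\E\norm\iota^2\le r^2/\lambda_0,\qquad\text{and}\qquad
\norm{\E[\iota D]}\le\sqrt{r/\lambda_0}\;\Lambda\quad\text{whenever }|D|\le\Lambda .
\end{equation}
Fix a block $I=\{i,\dots,j-1\}$. Let $\theta=(z_i,-z_j)$, $m_I=\E\hat m_I$, and $\Psi_I=\E\hat\Psi_I$. A stage $h$ that uses $I$ has $h\le i$, so its episodes are greedy at all stages after $i$. By \eqref{eq:telescope}, in these episodes
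\[
R_I=F_I'\theta-D+N,
\]
where $|F_I'\theta|\le4$, $0\le D\le\Lambda$, $\E[N\mid\iota]=0$, and $\E[N^2\mid\iota]\le\sigma_0^2|I|$. We bound the two terms in
\[
\norm{P_I\hat m_I-m_I}^2=\norm{P_I(\hat m_I-m_I)}^2+\norm{(\Id-P_I)m_I}^2 .
\]

The samples for different $h$ are independent, so the covariance matrix of $\hat m_I$ is block diagonal. Each diagonal block is at most $n^{-1}\E[\iota\iota'R_I^2]\le(C|I|r/n)\Id$. The projection $P_I$ has rank at most $2r$ and is independent of $\hat m_I$. Therefore
\[
\E\norm{P_I(\hat m_I-m_I)}^2\le C|I|r^2/n .
\]

Since $\hat\Psi_I\theta$ is in the range of $P_I$,
\[
\norm{(\Id-P_I)m_I}\le\norm{m_I-\Psi_I\theta}+\Vert(\Psi_I-\hat\Psi_I)\theta\Vert .
\]
By \eqref{eq:blocks}, each vector on the right has at most $|I|$ parts, one for each $h$. A part of the first vector equals $-\E[\iota D]$. A part of the second is the sampling error of an average of $n$ copies of $\iota F_I'\theta$. By \eqref{eq:iota}, their mean squared norms are at most $Cr\Lambda^2$ and $Cr^2/n$, respectively. Combining the bounds,
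\begin{equation}\label{eq:blockerror}
\E\norm{P_I\hat m_I-m_I}^2\le C|I|\,(r^2/n+r\Lambda^2).
\end{equation}

The blocks used by $h$ partition $\{h,\dots,H\}$. The parts of the vectors $m_I$ that belong to $h$ therefore add up to $\E[\iota Y_h]$. By \eqref{eq:probe}, \eqref{eq:telescope}, and \eqref{eq:iota}, this is within $\sqrt{r/\lambda_0}\,\Lambda$ of $z_h$. Each stage uses at most $\nu$ blocks, so
\[
\sum_h\norm{z_h^+-z_h}^2\le2\nu\sum_I\norm{P_I\hat m_I-m_I}^2+2Hr\Lambda^2/\lambda_0 .
\]
The lemma follows from \eqref{eq:blockerror} and \eqref{eq:blocks}.
\end{proof}

We can now add up the regret of the three phases. Gaps are nonnegative, so we may bound the regret as if the first two phases were completed and followed by $T$ greedy episodes.

The initialization costs at most $4H^2n(t_*)$. The failure event of Lemma~\ref{lem:init} contributes at most $4H$. Both are covered by the second term of the theorem. From now on, condition on a successful initialization.

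The ball in step (iv) then contains $z$. Projection onto it does not increase the distance to $z$, and every point in it is within $\eps(t_*)$ of $z$. Let $x_q=\norm{\hat z-z}_H$ after cycle $q$. Since $x_q\le\eps(t_*)\le1$, Lemma~\ref{lem:greedy} with $t=t_*$ gives
\[
\Lambda(\hat z)\le2Ht_*x_q=\frac{2a_3x_q}{\nu\sqrt r}\le1 .
\]
Choose $a_3$ so that $4C_1a_3^2\le1/4$. Lemma~\ref{lem:cycle} then gives
\[
\E x_q^2\le C_1\nu^2r^22^{-q}+\tfrac14\E x_{q-1}^2 .
\]
By induction, $\E x_q^2\le2C_1\nu^2r^22^{-q}$, and hence $\E x_K^2\le2C_1\eps(t_T)^2$. Lemma~\ref{lem:greedy} with $t=t_T$ shows that the exploitation phase costs at most
\[
T\,\E\Lambda(\hat z)\le CTH\,t_T\,\eps(t_T)=CH\Phi(T).
\]

Finally, refinement takes at most $4H2^K\le8H\nu^2r^2/\eps(t_T)^2$ episodes. Each has one probe and is otherwise greedy, so it costs at most $4+\Lambda(\hat z)\le5$. If $t_T<1$, then $r^2/\eps(t_T)^2=\Phi(T)$ by continuity, and this cost is covered by the first term of the theorem. If $t_T=1$, it is covered by the second term, because $\nu\le H$ and $\eps(1)\ge\eps(t_*)$. \qed

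\section{A Policy for General Sets of Arms}\label{sec:general}

When the control has low dimension, the arms at one state need not span $\R^r$. Theorem~\ref{thm:lower} shows that some form of curvature and some form of conditioning are needed. However, curvature is needed only around the best arm, and conditioning only on average over states. Under these weaker requirements, the initialization alone gives the same dependence on $r$ and $T$, up to a logarithm, at the price of a larger power of $H$.

\begin{thm}[Bounds Under Growth and Coverage]\label{thm:general}
Suppose that \eqref{eq:model} and Assumption~\ref{as:basic}(a) hold, that all arms lie in the unit ball, and that $\norm{z_h}\le2$. Suppose also that the growth condition \eqref{eq:growth} holds at every state, and that a known policy $\pi$ satisfies $\E^\pi[U_hU_h']\ge(\lambda_0/r)\Id$ for all $h$. Fix $t\le t_*$. Let $\psi$ run the initialization with $n(t)$ episodes per stage, following $\pi$ instead of probing, and then play greedily for $\tilde z$. Then
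\[
\Regret(T,\psi)\le HT\delta(t)+a_6\,\frac{H^3r^2\log(2rHT)}{\eps(t)^2},
\]
where $a_6$ depends only on $\sigma_0$ and $\lambda_0$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:greedy} uses only \eqref{eq:growth}. Lemma~\ref{lem:init} uses probing only through the bound $\E[U_hU_h']\ge(\lambda_0/r)\Id$. Both therefore apply. The initialization and its failure event cost at most $4H^2n(t)+4H$. After a successful initialization, every greedy arm has gap at most $t\eps(t)=\delta(t)$.
\end{proof}

\begin{example}[Strongly Concave Action Values]{\rm
Let the control $a$ range over a compact convex set of any dimension, and let $Q_h^*(s,a)=\phi(s,a)'z_h$. Suppose that $\phi(s,\cdot)$ is $L$-Lipschitz and $Q_h^*(s,\cdot)$ is $\kappa$-strongly concave. The gap of $a$ is then at least
\[
\frac\kappa2\norm{a-a^*}^2\ge\frac\kappa{2L^2}\norm{\phi(s,a)-\phi(s,a^*)}^2 ,
\]
so \eqref{eq:growth} holds with a quadratic modulus. Under the other hypotheses of Theorem~\ref{thm:general}, and for fixed $\kappa$ and $L$, optimizing over $t$ gives regret $\widetilde O(H^2r\sqrt T+H^5r^3)$. No further condition on the dynamics is required.}
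\end{example}

\section{Conclusion}

\citet{RT} found that strong convexity allows exploration to be separated from exploitation in a linear bandit. In reinforcement learning with a linear $Q^*$ and well-conditioned arms and parameters, the same property removes an exponential barrier and gives the leading regret of $H$ separate bandits. More generally, the modulus of convexity decides whether polynomial learning is possible and fixes the exponent of the regret. In the range covered by our lower bounds, no policy improves on the leading term of separated exploration by more than logarithmic factors.

Several questions remain. The leading terms differ by a factor of order $\log T\log^2(2H)$, and the bounds on the initial cost differ by a fixed power of $H^2r$. Our policy is given $T$ and $\delta$, and we do not know the price of adapting to an unknown modulus. Finally, the initialization starts from the last stage, so it has no direct analogue for discounted problems with an infinite horizon.

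\appendix
\section{Proof of Lemma \ref{lem:sets}}\label{app:sets}

Let $x_i=\xi+t\beta_iw_i/\norm{w_i}^2$. By Lemma~\ref{lem:code}(i), we have $\norm{x_i-\xi}\le3t$, hence $\norm{x_i}\le1$, and
\begin{equation}\label{eq:separation}
w_i'(x_i-x_j)\ge t-\tfrac29t=\tfrac79t,\qquad j\ne i .
\end{equation}
Define the convex functions
\[
g(x)=\frac{\norm{x-\xi}+\norm{x-\xi}^2-6t}{24},\qquad
f_i(x)=\eta\,w_i'(x-x_i)+\mu\norm{x-x_i}^2 ,
\]
and the set
\[
\K=\big\{(-y,x):\ y^2+\norm x^2\le1,\ \ y\ge g(x),\ \ y\ge f_i(x)\text{ for all }i\big\}.
\]

\paragraph{Values and gaps.}
Each point $(0,x_j)$ belongs to $\K$. Indeed, $g(x_j)\le0$ and $f_j(x_j)=0$, and for $i\ne j$, \eqref{eq:separation} gives $f_i(x_j)\le-\frac79\eta t+36\mu t^2\le0$. For any $u=(-y,x)\in\K$, the constraint $y\ge f_i(x)$ gives
\[
u'z^i=-y+\eta w_i'x\le\eta w_i'x_i-\mu\norm{x-x_i}^2 ,
\]
with equality at $(0,x_i)$. The optimal value is therefore $\eta w_i'x_i=\eta w_i'\xi+\eta t\beta_i$, which is (ii).

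The same inequality shows that $\Delta^i(u)\ge\mu\norm{x-x_i}^2$. By \eqref{eq:separation}, the points $x_i$ are more than $2t/3$ apart. At most one of them is within $t/3$ of $x$, which proves (iii).

If $\rho=\norm{x-\xi}\ge12t$, then $y\ge g(x)\ge\rho/48$. Hence
\[
\Delta^i(u)=y-\eta w_i'(x-\xi)+\eta t\beta_i\ge\rho/48-1.1\eta\rho\ge\rho/100,
\]
which is (iv).

\paragraph{Conditioning.}
On the unit ball, $g\le1/4$ and $f_i\le1/4$. Let $v_1,\dots,v_r\in\R^d$ be unit vectors that form a regular simplex centered at the origin. The arms $b_k=\frac12(-1,v_k)$ belong to $\K$. The matrix $\sum_kb_kb_k'$ is diagonal, with entries $r/4$ and $r/(4d)$, so it is at least $\frac14\Id$.

\paragraph{Curvature.}
Let $u=(-y,x)$ and $\tilde u=(-\tilde y,\tilde x)$ be points of $\K$ at distance $D$, with midpoint $\bar u=(-\bar y,\bar x)$. The unit ball contains the ball of radius $D^2/8$ about $\bar u$.

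Each remaining constraint has the form $\sigma(u):=y-F(x)\ge0$. Here $F$ is $\frac12$-Lipschitz on the unit ball, and $F(x)-\mu_F\norm x^2$ is convex, with $\mu_F=1/24$ for $g$ and $\mu_F=\mu$ for $f_i$. Therefore
\[
\sigma(\bar u)\ge\frac{\sigma(u)+\sigma(\tilde u)}2+\frac{\mu_F}4\norm{x-\tilde x}^2 .
\]
If $\norm{x-\tilde x}\ge D/2$, the right side is at least $\mu_FD^2/16$. Otherwise $|y-\tilde y|\ge\sqrt3D/2$, and
\[
\sigma(u)+\sigma(\tilde u)\ge|\sigma(u)-\sigma(\tilde u)|\ge|y-\tilde y|-\tfrac12\norm{x-\tilde x}\ge D/2 ,
\]
which gives the same bound. The function $\sigma$ is $2$-Lipschitz on the unit ball, so the constraint holds at all points of that ball within $\mu_FD^2/32$ of $\bar u$. In particular, $\K$ contains the ball of radius $\mu D^2/32$ about $\bar u$.

If $D\le26t$, this radius is enough, because \eqref{eq:admissible} gives
\[
\frac{\delta(D)}{D^2}\le\frac{\eps(26t)}{26t}\le\min\Big\{\frac\eta{1664t},\frac1{40000}\Big\}\le\frac\mu{32}.
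\]

Suppose that $D>26t$. For any point of $\K$, the constraint $y\ge g(x)$ implies $\norm{x-\xi}\le24y+6t$ and $y\ge-t/4$. The distance from that point to $(0,\xi)$ is thus at most $25y+6.5t$. It follows that $D\le50\bar y+13t$, so $\bar y\ge D/100$ and $9t\le35\bar y$. Consequently,
\[
f_i(\bar x)\le(1.1\eta+2\mu)\norm{\bar x-x_i}\le\frac{24\bar y+9t}{125}\le\frac{\bar y}2 .
\]
Each constraint $y\ge f_i(x)$ therefore has slack at least $D/200$ at $\bar u$, and holds at all points of the unit ball within $D/400$ of $\bar u$. The constraint involving $g$ holds within $D^2/768$. Since $D\le2$, the set $\K$ contains the ball of radius $D^2/800\ge\delta(D)$ about $\bar u$. This completes the proof of (i). \qed

\end{document}
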